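# Fuzzy Systems under Expert Bounds. Limit Laws with Several Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy systems fitted under expert bounds are known to be consistent for a regression surface and its derivatives. We find the limit law of their error. The bounds restrict an elliptic family of differential operators of order $s$, there are $d<2s$ inputs, and the surface is $C^s$ and satisfies the bounds strictly. The data are i.i.d., with positive continuous input density and error scale. The rule base must be rich enough, but its size has no upper limit.

For least squares (finite error variance) and quantile regression (positive error density at the quantile), the error has order $n^{-s/(2s+d)}$. After rescaling it converges, with its derivatives of order below $s$, to a stationary, centred, non-Gaussian field. If a single operator is bounded, such as a power of the Laplacian, this holds at every interior point. For several operators, as in the usual Hölder ball, it holds in Lebesgue measure over the points. We deduce exact integrated errors on interior sets and, for a single operator, confidence intervals.

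**Keywords:** fuzzy systems, constrained sieves, least-squares learning, quantile regression, non-Gaussian limits.

## 1 Introduction and motive

Fuzzy systems (FSs) are universal approximators (Wang and Mendel, 1992), and they can be trained while obeying restrictions supplied by an expert. Landajo (2007) showed that these two features have a statistical payoff. If the expert confines the regression surface to a compact subset of $C^r$, then least-squares and quantile FSs are consistent in the $C^r$ norm, for any random number of rules that diverges. The argument, based on Newey and Powell (2003), gives neither a rate nor a distribution.

The literature offers two kinds of finer result. Unconstrained splines and related sieves have Gaussian approximations (Zhou *et al.*, 1998; Belloni *et al.*, 2015; Cattaneo *et al.*, 2024). These require an upper limit on the number of basis functions, and do not describe a fit that is smoothed by its bounds. For least squares under a Lipschitz bound, orders of magnitude are known. Schmidt-Hieber and Zamolodtchikov (2024) obtained local rates with one input, Peng (2026) obtained sup-norm rates in all dimensions, and Wang (2026) obtained risk and variance bounds.

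Non-Gaussian limits are classical with one input, for instance in convex regression (Groeneboom *et al.*, 2001); see also Mammen and van de Geer (1997) on total variation penalties. With several inputs, Han and Zhang (2020) found the limit law of an isotonic block estimator, which has an explicit max-min formula. We know of no published limit law for a least-squares or quantile fit under pointwise derivative bounds with more than one input.

This paper obtains such laws for elliptic bounds of order $s$ and $d<2s$ inputs. We assume more than Landajo (2007) does: a specific form for the bounds, a $C^s$ surface strictly inside them, regular input and error distributions, and a minimal richness of the rule base. In return, consistency becomes a joint limit law for the surface and all the derivatives in the $C^r$ norm, with $r=s-1$. The law holds at every interior point when one operator is bounded, and at most points otherwise.

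Several ideas in the proofs are borrowed:

- The scheme of tightness, characterization and uniqueness is that of Groeneboom *et al.* (2001).
- Local perturbations that exploit slack in the bounds are used by Schmidt-Hieber and Zamolodtchikov (2024) and Peng (2026).
- Random minimal scales come from homogenization theory (Armstrong and Smart, 2016).
- Comparing boundary and volume terms is customary for disordered systems (Aizenman and Wehr, 1990). Weighted tests and stationary fits also appear in a recent study of the risk of convex least squares (arXiv:2612.45956).

The step that gives convergence at every point is the uniqueness statement in Proposition 1(iii).

Section 2 describes the bounds and Section 3 the limit field. Section 4 states the theorems, Section 5 gives two applications, and Section 6 lists what remains open. Proofs are in the Appendix.

## 2 Fuzzy systems and expert bounds. A brief account

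Let $\mathbb X\subset\mathbb R^d$ be convex and compact, with nonempty interior. Throughout, $r\ge0$ is an integer and
$$s=r+1,\qquad d<2s,\qquad \kappa=2s+d,\qquad I_R=[-R,R]^d .$$
We write $|D^jg|=\max_{|\alpha|=j}|D^\alpha g|$ and $\|\theta\|=\max_{j\le r}\sup_{\mathbb X}|D^j\theta|$.

**Definition (elliptic family).** Let $\mathcal A=(A_1,\dots,A_J)$ consist of linearly independent homogeneous differential operators of order $s$, with real constant coefficients. The family is *elliptic* if the symbols have no common real zero other than the origin. □

Vectors in $\mathbb R^J$ carry the maximum norm. The expert supplies an elliptic family and constants $B_1,B_2$, which define
$$\Theta=\big\{\theta\in C^r(\mathbb X):\ \|\theta\|\le B_1,\ [D^r\theta]_\beta\le B_1,\ |\mathcal A\theta|\le B_2\ \text{a.e. in }\operatorname{int}\mathbb X\big\}.\tag{1}$$
Here $[\cdot]_\beta$ is the Hölder seminorm of a fixed exponent $\beta\in(0,1)$, and $\mathcal A\theta$ is taken in the sense of distributions. The Hölder bound only serves to make $\Theta$ compact for $\|\cdot\|$.

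**Example 1 (all derivatives).** Let $\mathcal A$ list all $D^\alpha$ with $|\alpha|=s$. Compactness is then automatic, and the bound on $[D^r\theta]_\beta$ may be dropped in all that follows. This gives the usual Hölder ball. For $d=1$ it is the set used in Examples 1 and 2 of Landajo (2007).

**Example 2 (one curvature bound).** Let $J=1$. The operator may be the Laplacian when $d\le3$, or its $k$-th power when $d<4k$. Thus any number of inputs is allowed if the order is high enough.

Let $\Theta_m\subset\Theta$ be a compact class of FSs with $m$ rules, and put
$$\Delta_m=\sup_{\theta\in\Theta}\ \inf_{\theta'\in\Theta_m}\ \sup_{\mathbb X}|\theta-\theta'| .$$
If $\{\Theta_m\}$ has the universal approximation (UA) property in $\Theta$, then $\Delta_m\to0$. Indeed, the distances to $\Theta_m$ are 1-Lipschitz functions that converge pointwise to zero on a compact set.

By *B-spline FSs* we mean the following choice. The membership functions are tensor-product B-splines of a fixed degree, at least $s$ in each input, on a regular grid of mesh $\tau_m\asymp m^{-1/d}$. The class $\Theta_m$ consists of all their linear combinations that belong to $\Theta$.

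## 3 The ingredients of the limit. Projection of white noise

Let $W$ be standard white noise on $\mathbb R^d$, realized in $H^{-s'}_{\rm loc}$ with $s'=s-1/4>d/2$. Informally, the limit field minimizes $\frac12\int u^2-\langle W,u\rangle$ subject to $|\mathcal Au+a|\le1$. This criterion is infinite on $\mathbb R^d$, so we use its first-order condition.

Call $g\in C^r(\mathbb R^d)$ a *test perturbation* if $|g|+|\mathcal Ag|\le C(1+|z|)^{-\kappa-1}$ for some $C$. Almost surely, $\langle W,g\rangle$ is defined for all such $g$ at once (see the remark after Lemma A.2).

**Definition (ground state).** Let $a\in\mathbb R^J$ with $|a|<1$. A function $u\in C^r(\mathbb R^d)$ is a *ground state* for $(a,W)$ if $|\mathcal Au+a|\le1$, $u(z)=o(|z|^s)$ at infinity, and
$$\langle W-u,g\rangle\le0\quad\text{for every test perturbation } g \text{ with } |\mathcal A(u+g)+a|\le1.\tag{2}$$
□

**Proposition 1.** *Let $d<2s$, let $\mathcal A$ be elliptic, and let $|a|<1$.*

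*(i) There is a measurable function $U_a$ of $W$ which is almost surely a ground state and is jointly stationary with $W$. Every random ground state that is jointly stationary with $W$ equals $U_a$ almost surely. The law of $U_a$ in $C^r_{\rm loc}$ is continuous in $a$.*

*(ii) For $|\alpha|\le r$, the variable $D^\alpha U_a(0)$ has mean zero and positive variance, and*
$$P(|D^\alpha U_a(0)|>y)\le C\exp\big(-c\,y^{\kappa/(s-|\alpha|)}\big).$$
*In particular, it is not Gaussian.*

*(iii) If $J=1$, then almost surely $U_a$ is the only ground state, and $|\mathcal AU_a+a|=1$ a.e. Moreover, the law of $U_a(0)$ has no atoms.* □

## 4 Limit laws for model-free learning

### 4.1 Least squares learning

The data follow
$$Y_t=\theta^*(X_t)+\sigma^*(X_t)\varepsilon_t,\qquad t=1,\dots,n.\tag{3}$$
The number of rules $\hat m$ may depend on the data. It and the estimators are assumed measurable.

**Assumption 1.** (**i**) The pairs $(X_t,\varepsilon_t)$ are i.i.d., and $X_t$ is independent of $\varepsilon_t$. The density $p$ of $X_t\in\mathbb X$ and the function $\sigma^*$ are continuous and positive on $\mathbb X$. (**ii**) $E\varepsilon_t=0$ and $0<E\varepsilon_t^2=\sigma_\varepsilon^2<\infty$.

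**Assumption 2.** $\Theta$ is given by (1), with $\mathcal A$ elliptic and $d<2s$. The surface $\theta^*$ is the restriction of a function in $C^s(\mathbb R^d)$, and satisfies all the bounds in (1) strictly on $\mathbb X$.

**Assumption 3.** Either (**a**) the architecture is arbitrary and $n\Delta_{\hat m}\xrightarrow{P}0$, or (**b**) B-spline FSs are used and $\hat m/n^{d/\kappa}\xrightarrow{P}\infty$. □

Let $\hat\theta$ minimize $\sum_t[Y_t-\theta(X_t)]^2$ over $\Theta_{\hat m}$. Put $\varsigma^2(x)=\sigma_\varepsilon^2\sigma^*(x)^2/p(x)$ and
$$\lambda_n(x)=\Big(\frac{\varsigma^2(x)}{nB_2^2}\Big)^{1/\kappa},\qquad a(x)=\frac{\mathcal A\theta^*(x)}{B_2},\qquad Z_{n,x}(z)=\frac{(\hat\theta-\theta^*)(x+\lambda_n(x)z)}{B_2\lambda_n(x)^s}.\tag{4}$$
Fix any $T>0$, and regard $Z_{n,x}$ and $U_a$ as elements of $C^r(I_T)$. The former is defined for all $x$ outside a boundary layer of vanishing width. Let $\pi$ denote the bounded Lipschitz distance between laws on $C^r(I_T)$.

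**Theorem 1.** *Under Assumptions 1 to 3, $\|\hat\theta-\theta^*\|\xrightarrow{P}0$, and $\{Z_{n,x}\}$ is tight for every $x\in\operatorname{int}\mathbb X$. Furthermore:*

*(i) If $J=1$, then $Z_{n,x}$ converges in law to $U_{a(x)}$ for every $x\in\operatorname{int}\mathbb X$.*

*(ii) For any $J$ and every $\epsilon>0$, the Lebesgue measure of $\{x:\pi(Z_{n,x},U_{a(x)})>\epsilon\}$ tends to zero.* □

**Comments**

Taking derivatives at $z=0$ in (i) gives, jointly for $|\alpha|\le r$,
$$\frac{D^\alpha\hat\theta(x)-D^\alpha\theta^*(x)}{B_2\lambda_n(x)^{s-|\alpha|}}\ \xrightarrow{d}\ D^\alpha U_{a(x)}(0).$$
The limits are nondegenerate. The error therefore has exactly the order $n^{-(s-|\alpha|)/\kappa}$, which is the optimal rate of Stone (1980).

Assumption 3 restricts $\hat m$ only from below, so there may be more rules than observations. Every class with the UA property satisfies (a) once $\hat m$ exceeds a suitable deterministic sequence. Nonadditive systems and systems with free centres are included. The limit depends neither on the architecture nor on $\hat m$, $B_1$ or $\beta$.

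### 4.2 Least absolute deviation learning. Conditional quantiles

Fix $q\in(0,1)$ and let $\ell_q[u]=q\max\{u,0\}+(1-q)\max\{-u,0\}$. Now $\theta^*$ in (3) is the $q$-th conditional quantile. No moments are required.

**Assumption 1'.** Assumption 1(i) holds. The distribution function $F$ of $\varepsilon_t$ has $F(0)=q$ and is differentiable at $0$, with $F'(0)>0$. □

**Theorem 2.** *Under Assumptions 1', 2 and 3, let $\hat\theta$ minimize $\sum_t\ell_q[Y_t-\theta(X_t)]$ over $\Theta_{\hat m}$. Then all the conclusions of Theorem 1 hold, with*
$$\varsigma^2(x)=\frac{q(1-q)\,\sigma^*(x)^2}{F'(0)^2\,p(x)} .$$
□

## 5 Some applications

The first application holds for every elliptic family, including the Hölder ball.

**Corollary 1 (exact integrated error).** *Under the assumptions of Theorem 1 or 2, let $\mathbb X_0\subset\operatorname{int}\mathbb X$ be compact and $|\alpha|\le r$. Then*
$$n^{2(s-|\alpha|)/\kappa}\int_{\mathbb X_0}(D^\alpha\hat\theta-D^\alpha\theta^*)^2\ \xrightarrow{P}\ \int_{\mathbb X_0}B_2^2\Big(\frac{\varsigma(x)}{B_2}\Big)^{4(s-|\alpha|)/\kappa}\operatorname{Var}\big(D^\alpha U_{a(x)}(0)\big)\,dx .$$
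□

For the second, let $J=1$. Choose a smooth probability density $\varphi$ supported in $I_1$, and numbers $b_n\to0$ with $n^{1/\kappa}b_n\to\infty$. Put
$$\hat a=B_2^{-1}\int\varphi(z)\,(\mathcal A\hat\theta)(x+b_nz)\,dz .$$
Let $c_\varrho(a)$ be the lower $\varrho$-quantile of $|U_a(0)|$, defined arbitrarily if $|a|=1$.

**Corollary 2 (confidence intervals).** *Under the assumptions of Theorem 1 or 2, let $J=1$, $x\in\operatorname{int}\mathbb X$ and $0<\varrho<1$. Let $\hat\lambda$ be $\lambda_n(x)$ with $\varsigma(x)$ replaced by a consistent estimator. Then*
$$P\big(|\hat\theta(x)-\theta^*(x)|\le B_2\hat\lambda^s\,c_\varrho(\hat a)\big)\to\varrho .$$
□

These intervals need neither undersmoothing nor bias correction. Their coverage is asserted at each fixed surface, not uniformly over $\Theta$.

## 6 Concluding remarks and further research

Under our assumptions, the error of a rich FS is governed by the expert's bound of highest order. The loss, the input density and the error distribution enter only through the scale $\varsigma(x)$.

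Several cases remain open. For $J\ge2$ we prove tightness at every interior point, but convergence only in measure. We do not treat $d\ge2s$, which includes Lipschitz bounds with several inputs. Nor do we treat boundary points of $\mathbb X$, or surfaces that attain the bounds.

## Appendix. Mathematical proofs

### A.1 Analytic preliminaries

The *scales* $L,R$ range over $1,2,4,\dots$. Constants $C,c$ do not depend on $n$ or on the scales. They depend on the parameters $\delta,\nu,\epsilon$ below only when a subscript says so. We fix $\gamma>0$ with $|\mathcal A\theta^*|\le(1-\gamma)B_2$ on $\mathbb X$, and consider only $|a|\le1-\gamma$.

Let $0\le\zeta\le1$ be smooth, equal to 1 on $I_1$ and supported in $I_2$, and put $\zeta_R=\zeta(\cdot/R)$. Define
$$\omega_L(z)=L+|z|,\qquad \chi_L(z)=\big(1+|z|^2/L^2\big)^{-(\kappa+s+1)/2},$$
$$\mathcal C(\phi,w)(z)=\sum_{j=1}^s\ \sup_{z+I_1}|D^j\phi|\ \sup_{z+I_1}|D^{s-j}w| .$$
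Then $|D^j\chi_L|\le C\omega_L^{-j}\chi_L$, and Leibniz's rule gives $|\mathcal A(\phi w)-\phi\mathcal Aw|\le C\,\mathcal C(\phi,w)$.

The operator $\sum_jA_j^*A_j$ is elliptic of order $2s$. It has a fundamental solution, smooth off the origin, which is a homogeneous function of degree $2s-d$ plus a homogeneous polynomial of that degree times $\log|z|$ (Hörmander, 1983, Theorem 7.1.20). Multiply it by a cutoff and apply each $A_j^*$. This gives kernels $\Phi=(\Phi_1,\dots,\Phi_J)$ and a smooth $K$, all supported in $I_1$, such that $\sum_jA_j\Phi_j+K$ is the Dirac mass at 0. The derivatives of $\Phi$ of order at most $r$ are integrable, with $L^1$ modulus of continuity $O(|h|^{\beta'})$ for every $\beta'<1$.

Put $\Phi_T=T^{s-d}\Phi(\cdot/T)$ and $K_T=T^{-d}K(\cdot/T)$. Then $g=\Phi_T*\mathcal Ag+K_T*g$, so
$$|D^jg(z)|\le C\Big(T^{-j}\sup_{z+I_T}|g|+T^{s-j}\sup_{z+I_T}|\mathcal Ag|\Big),\qquad j\le r.\tag{A.1}$$
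The same identity shows that a family with $g$ and $\mathcal Ag$ locally uniformly bounded is precompact in $C^{r,\beta}_{\rm loc}$. This has the following consequence.

**(M)** *For each closed cube $I\subset\operatorname{int}\mathbb X$ there is $c>0$ with this property. If $\theta\in\Theta$, $\|\theta-\theta^*\|\le c$, $\theta'=\theta$ outside $I$, $\sup|\theta'-\theta^*|\le c$ and $|\mathcal A\theta'|\le B_2$, then $\theta'\in\Theta$.*

Indeed, $\theta'-\theta^*$ is small in $C^{r,\beta}$ on a slightly larger cube, and small in $C^r$ elsewhere. The slack of $\theta^*$ then gives the bounds by $B_1$ at points of $I$, and at pairs with a point in $I$. The remaining bounds are those of $\theta$.

For a distribution $\xi$, let
$$N_R(\xi)=\sup\{\langle\xi,g\rangle:\ \operatorname{supp}g\subset I_R,\ |\mathcal Ag|\le1\}.$$
For $0<\delta\le1$, call $u$ *flat beyond $L$* if $\sup_{I_R}|u|\le(\delta R)^s$ for all scales $R\ge L$. Put $b_\delta=2^{-s-1}\delta^s$. Let $\mathcal P_L$ be the partition of $I_L$ into a sufficiently large number of equal cubes, the number depending on $\delta$ but not on $L$.

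**Lemma A.1.** *Let $|\mathcal Au|\le3$ on $\mathbb R^d$, and let $u$ be flat beyond $L$.*

*(i) $|D^ju|\le C(\delta\omega_L)^{s-j}$ for $j\le r$. Hence $\mathcal C(\chi_L,u)\le C\delta\chi_L$.*

*(ii) If $L\ge2$ and $u$ is not flat beyond $L/2$, then $u\ge b_\delta L^s$ throughout some cube of $\mathcal P_L$, or $u\le-b_\delta L^s$ throughout such a cube.*

*(iii) Suppose $|\mathcal Ag|\le\chi_L$ and $|D^jg|\le\chi_L\omega_L^{s-j}$ for $j\le r$. If $N_R(\xi)\le\nu R^\kappa$ for all $R\ge L$, then $\langle\xi,g\rangle:=\lim_R\langle\xi,\zeta_Rg\rangle$ exists, and $|\langle\xi,g\rangle|\le C\nu L^\kappa$.*

**Proof.** For (i), use (A.1) with $T=\delta\omega_L(z)$.

For (ii), some point of $I_{L/2}$ has $|u|>2b_\delta L^s$, while $|Du|\le CL^{s-1}$ on $I_L$. The last bound follows from (i) if $s\ge2$. If $s=1$, then $d=1$ and $u'$ is a multiple of $\mathcal Au$.

For (iii), split $g$ with the partition of unity $\zeta_L$, $\zeta_{2^iL}-\zeta_{2^{i-1}L}$ ($i\ge1$). The $i$-th piece is supported in $I_{2^{i+1}L}$, and $\mathcal A$ applied to it is bounded by $C2^{-i(\kappa+s+1)}$. Its contribution is at most $C\nu L^\kappa2^{-i(s+1)}$. □

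### A.2 The local criterion

Both theorems are proved together. Let $e_t=Y_t-\theta^*(X_t)$, and let $\ell(e)$ be $e^2/2$ or $\ell_q[e]$. Write
$$\ell(e-y)-\ell(e)=-\psi(e)y+\rho(e,y).$$
For least squares, $\psi(e)=e$ and $\rho=y^2/2$. For quantiles, $\psi(e)=q-1\{e\le0\}$ and $\rho=\int_0^y(1\{e\le b\}-1\{e\le0\})\,db$ (Knight, 1998).

In both cases $\rho(e,\cdot)$ is convex, nonnegative and zero at 0. Also $E[\psi(e_t)|X_t]=0$ and $E[\psi(e_t)^2|X_t]=V(X_t)$. Uniformly in $X_t$ as $y\to0$,
$$E[\rho(e_t,y)|X_t]=\tfrac12\Gamma(X_t)y^2(1+o(1)),\qquad E[\rho(e_t,y)^2|X_t]\le C|y|^3.\tag{A.2}$$
Here $(V,\Gamma)$ is $(\sigma_\varepsilon^2\sigma^{*2},1)$ or $(q(1-q),F'(0)/\sigma^*)$, so that $\varsigma^2=V/(\Gamma^2p)$. For quantiles, the last bound follows from $\rho(e,y)\le|y|1\{|e|\le|y|\}$.

*The spline projector.* For a grid of mesh $\tau$, assign to each B-spline one cell of its support. Its coefficient in $\Pi g$ is its coefficient in the $L^2$ projection of $g$ onto the tensor polynomials on that cell. Then $\Pi$ is local and bounded in sup-norm. It fixes all splines, hence all polynomials of degree $s$. Subtracting such a polynomial from $g$ gives
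$$|D^j(\Pi g-g)(z)|\le C\tau^{s-j}\operatorname{osc}_{z+I_{C\tau}}D^sg,\qquad j\le s.\tag{A.3}$$
Thus $\Pi\theta^*\to\theta^*$ in $W^{s,\infty}(\mathbb X)$, and $\Pi\theta^*\in\Theta$ for a small mesh. In case (a) of Assumption 3, we let $\Pi$ be the identity and $\tau=0$.

*Consistency.* This is Landajo's argument. The centred criterion $Q_n(\theta)=n^{-1}\sum_t[\ell(Y_t-\theta(X_t))-\ell(e_t)]$ is Lipschitz in sup-norm, with constant $C(1+n^{-1}\sum_t|\psi(e_t)|)=O_P(1)$. It therefore converges in probability, uniformly on the compact set $\Theta$, to $E\rho(e_1,(\theta-\theta^*)(X_1))$. This limit is continuous, and by (A.2) and convexity it vanishes only at $\theta^*$.

In case (a), $Q_n(\hat\theta)\le\min_\Theta Q_n+o_P(1/n)$. In case (b), $Q_n(\hat\theta)\le Q_n(\Pi\theta^*)$ with probability tending to one. Hence $\|\hat\theta-\theta^*\|\xrightarrow{P}0$ in both cases.

*Rescaling.* Fix $x$ and $r_0>0$ with $x+I_{10r_0}\subset\operatorname{int}\mathbb X$, and take a centre $x_n\in x+I_{r_0}$. Put $\lambda=\lambda_n(x)$ and $\mu=B_2\lambda^s$, so that $n\lambda^d\mu^2=\varsigma^2(x)$. Define
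$$f(z)=\frac{\theta^*(x_n+\lambda z)}{\mu},\qquad u_n(z)=\frac{(\hat\theta-\theta^*)(x_n+\lambda z)}{\mu},\qquad z_t=\frac{X_t-x_n}{\lambda},$$
$$\langle\xi_n,g\rangle=\frac{\Gamma(x)}{V(x)}\,\mu\sum_t\psi(e_t)g(z_t),\qquad \rho_t(b)=\frac{\Gamma(x)}{V(x)}\,\rho(e_t,\mu b).$$
A constant multiple of $nQ_n$ then becomes
$$G_n(u)=\sum_t\rho_t(u(z_t))-\langle\xi_n,u\rangle .$$
From now on $\Pi$ acts in these coordinates, where the mesh in case (b) is $\tau=\tau_{\hat m}/\lambda=o_P(1)$. Call $u$ *admissible* if the surface corresponding to $f+u$ lies in $\Theta$ in case (a), or in $\Theta_{\hat m}$ in case (b).

There is a random $\iota_n=o_P(1)$, not depending on the centre, that bounds all the following:

- $\lambda$, $\tau$ and $\|\hat\theta-\theta^*\|$;
- the excess of $G_n(u_n)$ over the infimum of $G_n$ on admissible functions;
- the oscillations of $D^sf$ that appear in (A.3) near the rescaled $\mathbb X$;
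- $n^{-1}\sum_t|\psi(e_t)|\cdot\sup_{\mathbb X}|\hat\theta-\Pi\theta^*|$.

Let $R_n$ be the largest scale not exceeding $r_0/\lambda$. Statements about flatness and convergence of $u_n$ refer to $\zeta_{4R_n}u_n$. This function is defined on $\mathbb R^d$, and Leibniz's rule gives $|\mathcal A(\zeta_{4R_n}u_n)|\le2+C\iota_n\le3$ for small $\iota_n$.

Put $S_n(I,b)=\sum_{z_t\in I}\rho_t(b)$ and $M_n(R)=\sum_t\chi_R(z_t)[\rho_t(1)+\rho_t(-1)]$.

**Lemma A.2.** *(i) If $x_n\to x$, then $\xi_n$ converges in law to $W$ in $H^{-s'}_{\rm loc}$, and $S_n(I,b)\xrightarrow{P}|I|b^2/2$ for every cube $I$ and real $b$.*

*(ii) There are $\epsilon_0,c_\delta>0$ with the following property. Given $\nu>0$, let $\Lambda_n$ be the least scale such that every $R\ge\Lambda_n$ satisfies*
$$N_R(\xi_n)\le\nu R^\kappa,\qquad M_n(R)\le R^\kappa,$$
*and also, if $\lambda R\le\epsilon_0$,*
$$S_n(I,\pm b_\delta R^s)\ge c_\delta R^\kappa\quad\text{for all }I\in\mathcal P_R .$$
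*Then $P(\Lambda_n>R)\le C_{\delta,\nu}R^{-\kappa}$, uniformly in large $n$ and in the centre.*

*(iii) $P(N_R(W)>\nu R^\kappa)\le C\exp(-c\nu^2R^\kappa)$.*

**Proof.** Let $g$ be as in the definition of $N_R$. By ellipticity and the Plancherel and Poincaré inequalities, $R^{-s}g(R\,\cdot)$ has $H^s$ norm at most $C$. Expanding in a Fourier series on $I_{2R}$ gives
$$N_R(\xi)^2\le CR^{2s}\sum_{j\in\mathbb Z^d}(1+|j|)^{-2s}\,\big|\langle\xi,\zeta_Re^{i\pi j\cdot z/(2R)}\rangle\big|^2 .$$
For $\xi=\xi_n$ or $W$, each squared coefficient has mean at most $CR^d$. As $2s>d$, we obtain $EN_R^2\le CR^\kappa$.

The same computation, with an exponent between $d/2$ and $s'$ in place of $s$, gives tightness in $H^{-s'}_{\rm loc}$. For smooth compactly supported $g$, the variance of $\langle\xi_n,g\rangle$ tends to $\int g^2$. Lindeberg's condition holds because $\mu\to0$ and $|\psi(e_t)|$ is bounded by a square-integrable variable independent of $X_t$. So $\xi_n$ converges in law to $W$.

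By (A.2), $ES_n(I,b)\to|I|b^2/2$ when $x_n\to x$. Moreover, if $\mu|b|$ is small and $I$ lies in the rescaled $\mathbb X$, then
$$ES_n(I,b)\ge c|I|b^2,\qquad \operatorname{Var}S_n(I,b)\le C\mu|I||b|^3 .$$
This completes (i).

For $I\in\mathcal P_R$, $b=\pm b_\delta R^s$ and $\lambda R\le\epsilon_0$, the mean is at least $2c_\delta R^\kappa$ and the variance is at most $CR^\kappa$. Also $EM_n(R)^2\le CR^{2d}\le CR^\kappa$. By Chebyshev's inequality, the conditions at scale $R$ fail with probability at most $C_{\delta,\nu}R^{-\kappa}$. Summing over scales gives (ii).

Finally, $N_R(W)$ has the law of $R^{\kappa/2}N_1(W)$, so (iii) follows from Fernique's theorem. □

**Remark.** By (iii), $N_R(W)=O(R^\kappa)$ almost surely. By (A.1), the derivatives up to order $r$ of a test perturbation are $O(|z|^{-\kappa-1})$. Hence $\langle W,g\rangle=\lim_R\langle W,\zeta_Rg\rangle$ exists, and does not depend on where the cutoffs are centred.

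The next lemma turns a localized perturbation into a spline. It is a form of superapproximation (Nitsche and Schatz, 1974).

**Lemma A.3.** *Let $\phi$ and $v$ be smooth, with $\phi$ supported in $I_{2R_n}$. Put $w=v-u_n$, $\tilde w=\Pi(f+v)-(f+u_n)$ and $\tilde g=\Pi(\phi\tilde w)$. Let $\epsilon_n$ bound the oscillation of $D^s(f+v)$ on cubes of side $C\tau$ near the support of $\phi$. Then, for small $\tau$ and $j\le s$,*
$$|D^j(\tilde g-\phi w)(z)|\le C\tau^{s-j}\Big(\mathcal C(\phi,w)(z)+\epsilon_n\sum_{i\le s}\sup_{z+I_1}|D^i\phi|\Big).$$

**Proof.** In case (a) the left side is zero. In case (b), (A.3) gives $|D^j(\tilde w-w)|\le C\epsilon_n\tau^{s-j}$, which takes care of $\phi(\tilde w-w)$.

Since $\tilde w$ is a spline, $(\Pi-\mathrm{Id})(\phi\tilde w)=(\Pi-\mathrm{Id})((\phi-\phi(z))\tilde w)$ near $z$. On $z+I_{C\tau}$ we have $|\phi-\phi(z)|\le C\tau\sup_{z+I_1}|D\phi|$. Markov's inequality for polynomials gives $\tau|D^s\tilde w|\le C\sup_{z+I_1}|D^r\tilde w|$ there. Hence $|D^s((\phi-\phi(z))\tilde w)|\le C\,\mathcal C(\phi,\tilde w)(z)$ on that cube, and (A.3) finishes the proof. □

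### A.3 Localization and passage to the limit

**Lemma A.4.** *For every sufficiently small $\delta$, one can choose $\nu>0$ and $\iota(\delta)>0$ so that $u_n$ is flat beyond $\Lambda_n$ whenever $\iota_n\le\iota(\delta)$.*

**Proof.** Take any scale $L\ge\Lambda_n$ such that $u_n$ is flat beyond $L$ and $\lambda L$ is below a small constant. Put
$$\phi=\zeta_{R_n}\chi_L,\qquad \epsilon_L=(L/R_n)^{\kappa+s+1},\qquad \bar\phi=\phi+\epsilon_L .$$
On the rescaled $\mathbb X$ we have $\chi_L\le\bar\phi\le\min(2,C\chi_L)$ and $|D^j\phi|\le C\omega_L^{-j}\chi_L$. Let $\tilde g$ be given by Lemma A.3 with $v=0$, and set
$$g_L=\tilde g+\epsilon_L(\Pi f-f-u_n).$$
In case (b) this is a spline. For small $\delta$ and $\iota_n$, Lemmas A.1(i) and A.3 give
$$g_L=\bar\phi\,(b-u_n)\ \text{ with }\ |b|\le C\iota_n,\qquad |\mathcal Ag_L+\bar\phi\,\mathcal Au_n|\le C(\delta+\iota_n)\bar\phi\le\gamma\bar\phi/2.\tag{A.4}$$

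Let $0\le\vartheta\le1/2$. Up to an error of at most $\vartheta\gamma\bar\phi/2$, the vector $\mathcal A(f+u_n+\vartheta g_L)$ equals
$$(1-\vartheta\bar\phi)\,\mathcal A(f+u_n)+\vartheta\bar\phi\,\mathcal Af .$$
Its norm is therefore at most 1. The second term of $g_L$ moves $\hat\theta$ towards $\Pi\theta^*$ inside the convex set $\Theta$. In the original coordinates, the first term is supported in $x+I_{4r_0}$ and is bounded by $C(\lambda L)^s$. So (M) shows that $u_n+\vartheta g_L$ is admissible.

Next we bound the change in $G_n$. Lemmas A.1 and A.3 give $|\langle\xi_n,\tilde g\rangle|\le C\nu L^\kappa$. The second term of $g_L$ contributes at most $C\epsilon_Ln\iota_n\le C\iota_nL^\kappa$, because $n\le CR_n^\kappa$. By convexity, at each $z_t$,
$$\rho_t(u_n+\vartheta g_L)-\rho_t(u_n)\le\vartheta\bar\phi\,[\rho_t(b)-\rho_t(u_n)],\qquad \rho_t(b)\le|b|\,[\rho_t(1)+\rho_t(-1)].$$
Using $M_n(L)\le L^\kappa$, we obtain
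$$G_n(u_n+\vartheta g_L)-G_n(u_n)\le\vartheta\Big(C(\nu+\iota_n)L^\kappa-\sum_t\chi_L(z_t)\rho_t(u_n(z_t))\Big).\tag{A.5}$$

Now let $L$ be the least scale beyond which $u_n$ is flat. Since $|u_n|\le\iota_n/\mu$, we have $\lambda L\le\max(\lambda,C\iota_n^{1/s}/\delta)$, which is small. Suppose $L>\Lambda_n$. Each $\rho_t$ is monotone on both half-lines. So Lemma A.1(ii) and the definition of $\Lambda_n$ bound the sum in (A.5) below by $c\,c_\delta L^\kappa$. With $\vartheta=1/2$, the left side of (A.5) is at least $-\iota_n$. Therefore
$$c\,c_\delta L^\kappa\le C(\nu+\iota_n)L^\kappa+2\iota_n ,$$
which is false for small $\nu$ and $\iota_n$. □

**Lemma A.5.** *Let $x_n\to x$, the centres being deterministic or independent of the data. Then $(u_n,\xi_n)$ is tight in $C^r_{\rm loc}\times H^{-s'}_{\rm loc}$. In every subsequential limit $(u,W)$, the function $u$ is almost surely a ground state for $(a(x),W)$.*

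**Proof.** Tightness follows from Lemmas A.2 and A.4 and the precompactness noted after (A.1).

Pass to a further subsequence. By Skorokhod's representation and the transfer theorem (Kallenberg, 2002, Theorems 4.30 and 6.10), we can place the samples on one probability space so that, almost surely:

- $(u_n,\xi_n)\to(u,W)$, $x_n\to x$ and $\iota_n\to0$;
- $\Lambda_n$ is eventually constant, for each $\delta$ in a sequence tending to zero;
- $S_n(I,b)\to|I|b^2/2$ for all rational cubes $I$ and rational $b$.

Fix such an outcome and write $a=a(x)$. Since $\mathcal Af\to a$ locally uniformly, $|\mathcal Au+a|\le1$. Flatness for every $\delta$ gives $u=o(|z|^s)$.

Suppose that functions $g_n$ have a common compact support, converge uniformly to $g$, and have $\mathcal Ag_n$ uniformly bounded. We claim that
$$G_n(u_n+g_n)-G_n(u_n)\to\langle u-W,g\rangle+\tfrac12\textstyle\int g^2.\tag{A.6}$$
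The $g_n$ are bounded in $H^s$, so they converge in $H^{s'}$. This handles the linear term. For the other term, split a cube containing the supports into small rational cubes. If a function takes values in $[b_-,b_+]$ on one of them, then $\rho_t$ of it lies between $\rho_t(b_-)$ and $\rho_t(b_+)$ when the endpoints have the same sign. Otherwise it lies between $0$ and $\rho_t(b_-)+\rho_t(b_+)$. The convergence of the $S_n$, followed by refinement of the partition, proves (A.6).

Let $g$ be a test perturbation with $|\mathcal A(u+g)+a|\le1$, and let $v$ be a mollification of $u+g$. Then $|\mathcal Av+a|\le1$. Fix $\delta$ and a scale $R\ge\lim\Lambda_n$. Let $\tilde g_n$ be given by Lemma A.3 with $\phi=\zeta_R$, and put $g'=\zeta_R(v-u)$. Then $\tilde g_n\to g'$ uniformly, and
$$|\mathcal A\tilde g_n-\zeta_R\mathcal A(v-u_n)|\le\big(C\sup\mathcal C(\zeta_R,v-u)+o(1)\big)1_{I_{2R+1}} .$$

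Take $h=C'\sup\mathcal C(\zeta_R,v-u)+\epsilon$, with $C'$ large and $\epsilon>0$. Consider $u'=u_n+\vartheta(\tilde g_n+hg_R)$ for small fixed $\vartheta>0$. Up to the errors bounded in the last display and in (A.4), $\mathcal A(f+u')$ equals
$$(1-\vartheta\zeta_R-\vartheta h\bar\phi)\,\mathcal A(f+u_n)+\vartheta\zeta_R\,\mathcal A(f+v)+\vartheta h\bar\phi\,\mathcal Af .$$
The last term leaves a slack $\vartheta h\gamma\bar\phi$. On $I_{2R+1}$ we have $\bar\phi\ge c$ and $|\mathcal A(f+v)|\le1+o(1)$. So the slack absorbs all the errors for large $n$, and $u'$ is admissible by (M), as in Lemma A.4.

The function $u'$ is the midpoint of $u_n+2\vartheta\tilde g_n$ and $u_n+2\vartheta hg_R$. Convexity of $G_n$ and (A.5) give
$$-\iota_n\le\tfrac12[G_n(u_n+2\vartheta\tilde g_n)-G_n(u_n)]+C\vartheta hR^\kappa .$$
Let $n\to\infty$ using (A.6), divide by $\vartheta$, and let $\vartheta\to0$. We get $\langle W-u,g'\rangle\le ChR^\kappa$. Letting $\epsilon\to0$ and removing the mollification,
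$$\langle W-u,\zeta_Rg\rangle\le CR^\kappa\sup\mathcal C(\zeta_R,g)=O(1/R).$$
Now (2) follows as $R\to\infty$. □

### A.4 Ground states

Fix a small $\delta$, and then a small $\nu$. For $y\in\mathbb Z^d$, let $\Lambda_y$ be the least scale such that $N_R(W(y+\cdot))\le\nu R^\kappa$ for all $R\ge\Lambda_y$. This field is stationary and depends only on $W$. By Lemma A.2(iii),
$$P(\Lambda_y>R)\le C\exp(-cR^\kappa).\tag{A.7}$$

**Lemma A.6.** *Almost surely, every ground state $u$ has the following properties.*

*(i) For every $y\in\mathbb Z^d$, $u(y+\cdot)$ is flat beyond $\Lambda_y$. In particular, $|D^ju|\le C\Lambda_y^{s-j}$ on $y+I_2$ for $j\le r$.*

*(ii) Let $g$ and a bounded $\Psi\ge0$ have compact support, with $|\mathcal A(u+g)+a|\le1+\Psi$. Then*
$$\langle W-u,g\rangle\le C\sum_{y\in\mathbb Z^d}\Lambda_y^\kappa\sup_{y+I_1}\Psi.\tag{A.8}$$

**Proof.** For (i), we may take $y=0$. Let $L$ be the least scale beyond which $u$ is flat. It is finite because $u=o(|z|^s)$. By Lemma A.1(i),
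$$|\mathcal A(\chi_Lu)-\chi_L\mathcal Au|\le\gamma\chi_L/2 ,$$
so $g=-\chi_Lu$ is allowed in (2). Hence $\int\chi_Lu^2\le\langle W,\chi_Lu\rangle$. If $L>\Lambda_0$, Lemma A.1 bounds the left side below by $c_\delta' L^\kappa$ and the right side above by $C\nu L^\kappa$. This is impossible for small $\nu$.

For (ii), put $\chi^y=\chi_{\Lambda_y}(\cdot-y)$, $h_y=C'\sup_{y+I_1}\Psi$ and $\Sigma=\sum_yh_y\chi^y$. The sum is finite, and $\gamma\Sigma/2\ge\Psi$ if $C'$ is large. For small $\vartheta>0$, the vector $\mathcal A(u+\vartheta(g-\Sigma u))+a$ differs by at most $\vartheta\gamma\Sigma/2$ from
$$(1-\vartheta-\vartheta\Sigma)(\mathcal Au+a)+\vartheta(\mathcal A(u+g)+a)+\vartheta\Sigma a .$$
Its norm is thus at most $1+\vartheta\Psi-\vartheta\gamma\Sigma/2\le1$. By (2) and Lemma A.1(iii),
$$\langle W-u,g\rangle\le\sum_yh_y\langle W-u,\chi^yu\rangle\le\sum_yh_y\langle W,\chi^yu\rangle\le C\sum_yh_y\Lambda_y^\kappa .\qquad\square$$

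**Proof of Proposition 1.**

*Part (i).* Since the $A_j$ are linearly independent, some polynomial $\theta^*$ has $\mathcal A\theta^*=a$. Use it in a model with uniform inputs, Gaussian errors, $B_2=1$, $B_1$ large and $\Theta_m=\Theta$.

Let $x_n$ be uniform on $x+I_{b_n}$ and independent of the data, where $b_n\to0$ and $b_n/\lambda\to\infty$. Shifting $(u_n,\xi_n)$ by $y$ amounts to replacing $x_n$ by $x_n+\lambda y$. This changes the law of the centre by $o(1)$ in total variation. Hence every limit in Lemma A.5 is a ground state jointly stationary with $W$.

Now let $u,u'$ be ground states for $a,a'$, with $(u,u',W)$ stationary, and put $w=u-u'$. Take a smooth $0\le\phi\le1$, equal to 1 on $I_R$ and supported in $I_{R+1}$, with derivatives bounded independently of $R$. Apply (A.8) to $u$ with $g=-\phi w$, and to $u'$ with $g=\phi w$. In both cases we can use
$$\Psi=C\,\mathcal C(\phi,w)+|a-a'|\phi .$$
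The first term is supported near the boundary of $I_R$. Add the two inequalities and take expectations. By (A.7) and Lemma A.6(i),
$$E\textstyle\int\phi w^2\le C(R^{d-1}+|a-a'|R^d).$$
Dividing by $R^d$ and letting $R\to\infty$ gives
$$Ew(0)^2\le C|a-a'|.\tag{A.9}$$

We conclude as in Yamada and Watanabe (1971). Given two stationary pairs $(u,W)$ and $(u',W)$ with the same $a$, make $u$ and $u'$ conditionally independent given $W$. The triple is stationary, so (A.9) and continuity give $u=u'$. Applied to two copies of one pair, this shows that $u$ is a measurable function of $W$. It also gives uniqueness. Continuity in $a$ follows from (A.9), Lemma A.6(i) and local precompactness.

*Part (ii).* The tail bound follows from Lemma A.6(i) and (A.7). Apply (A.8) with $g=\pm\zeta_R$ and $\Psi=CR^{-s}1_{I_{2R}}$, and take expectations. This gives $|EU_a(0)|\le CR^{-s}$, so the mean is zero. Derivatives have mean zero by stationarity.

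Suppose that $D^\alpha U_a(0)$ is degenerate, so that $D^\alpha U_a$ is identically a constant. If $D^\alpha=\partial_iD^{\alpha'}$, stationarity of $D^{\alpha'}U_a$ forces this constant to be zero. Then $D^{\alpha'}U_a(0)$ is a function of $W$ that is invariant under shifts along the $i$-th axis. These shifts are ergodic, so it too is degenerate. By induction $U_a$ is constant. Since $|a|<1$, small multiples of all test functions are then allowed in (2). This gives $W=U_a$, which is absurd.

*Part (iii), uniqueness.* Let $\mathcal A=A$ be a single operator. By the ergodic theorem there is a finite random $M$, depending only on $W$, with $\sum_{y\in I_{4R}}\Lambda_y^\kappa\le MR^d$ for all $R$. Let $u,u'$ be any two ground states. Put $w=u-u'$ and $\mathcal E(R)=\int_{I_R}w^2$, so that $\mathcal E(R)=O(R^\kappa)$.

Write the commutator in divergence form:
$$k:=A(\zeta_Rw)-\zeta_RAw=\sum_{|\alpha|\le r}D^\alpha(k_\alpha w),\qquad |k_\alpha|\le CR^{|\alpha|-s}1_{I_{2R}} .$$
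For $0<\epsilon<1$, let $T=\epsilon R$ and define
$$g=\zeta_Rw-\Phi_T*k .$$
This function is supported in $I_{3R}$. Because there is only one operator, $A(\Phi_T*k)=k-K_T*k$, and so
$$Ag=\zeta_RAw+K_T*k .$$
Move the derivatives in $k$ onto the kernels. We have $\|D^\alpha\Phi_T\|_{L^1}\le CT^{s-|\alpha|}$ and $\|D^\alpha K_T\|_{L^2}\le CT^{-|\alpha|-d/2}$. Young's inequality gives
$$\|g-\zeta_Rw\|_{L^2}\le C\epsilon\,\mathcal E(4R)^{1/2},\qquad \sup|K_T*k|\le C_\epsilon R^{-s-d/2}\mathcal E(4R)^{1/2}.$$

Both $u-g$ and $u'+g$ violate the constraint by at most $\Psi=|K_T*k|$. Adding the two instances of (A.8) yields
$$\textstyle\int wg\le C_\epsilon MR^{d/2-s}\,\mathcal E(4R)^{1/2}.$$
On the other hand, $\int wg\ge\mathcal E(R)-C\epsilon\,\mathcal E(4R)$. Therefore
$$\mathcal E(R)\le(C+1)\epsilon\,\mathcal E(4R)+C_\epsilon M^2R^{d-2s}.$$
Choose $\epsilon$ with $(C+1)\epsilon=4^{-\kappa-1}$ and iterate. The remainder vanishes because $\mathcal E(R)=O(R^\kappa)$, and we obtain $\mathcal E(R)\le CM^2R^{d-2s}$. Since $\mathcal E$ is nondecreasing and $d<2s$, it follows that $w=0$.

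*Part (iii), remaining claims.* Let $u=U_a$. Suppose that $S=\{z\in I_1:|Au+a|\le1-\epsilon\}$ has positive measure for some $\epsilon>0$. For bounded $\varphi$ vanishing off $S$, apply (A.8) to small multiples of $\pm\Phi*\varphi$. Since $A(\Phi*\varphi)=\varphi-K*\varphi$, this gives
$$|\langle W-u,\Phi*\varphi\rangle|\le M'\sup|K*\varphi| ,$$
with $M'$ finite and independent of $\varphi$.

Write $\check\Phi(z)=\Phi(-z)$. By the Hahn–Banach and Riesz theorems, the Gaussian field $\Xi=\check\Phi*W$ agrees a.e. on $S$ with $\check\Phi*u$ plus the convolution of $\check K$ with a finite measure. The Fourier transform of $\Phi$ has modulus of exact order $|\upsilon|^{-s}$ at large frequencies $\upsilon$, so $\Phi\in L^2$. Also $u\in H^s_{\rm loc}$. Thus $\Xi$ agrees with a $C^s$ function on a set of positive measure.

Let $\nabla_h^s$ denote the $s$-th difference with step $h$. At every density point $z$ belonging to that set, the proportion of $h\in I_\eta$ with $|\nabla_h^s\Xi(z)|\le|h|^{s-1/4}$ tends to 1 as $\eta\to0$. However, Plancherel's identity gives $\operatorname{Var}\nabla_h^s\Xi(z)\ge c|h|^{2s-d}$ for small $h$. So for each fixed $z$ the expected proportion tends to 0. By Fatou's lemma and Fubini's theorem, almost surely the proportion tends to 1 only on a null set of points. This contradiction, together with stationarity, proves $|Au+a|=1$ a.e.

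On a level set of $u$ we have $Au=0$ a.e. As $|a|<1$, every level set is null. Stationarity and Fubini's theorem now show that $U_a(0)$ has no atoms. □

### A.5 The theorems and their corollaries

**Proof of Theorems 1 and 2.** Consistency was proved in Section A.2. With $x_n=x$ we have $u_n=Z_{n,x}$ on $I_T$ for large $n$, so Lemma A.5 gives tightness. If $J=1$, Proposition 1(iii) identifies every subsequential limit as $U_{a(x)}$. This proves (i).

For (ii), let $x_n$ be uniform on $x+I_{b_n}$, as in the proof of Proposition 1(i). Every subsequential limit is jointly stationary, so
$$(u_n,\xi_n)\xrightarrow{d}(U_{a(x)},W).\tag{A.10}$$
We must pass from this mixture over centres to individual centres.

Given $\epsilon>0$, choose a continuous map $\Upsilon:H^{-s'}_{\rm loc}\to C^r(I_T)$ with
$$E\min\big(1,\|U_{a(x)}-\Upsilon(W)\|_{C^r(I_T)}\big)<\epsilon .$$
This is possible by Lusin's theorem and continuous extension, since $U_{a(x)}$ is a measurable function of $W$. By (A.10), the same inequality holds for $u_n-\Upsilon(\xi_n)$ when $n$ is large. By Lemma A.2(i), the conditional law of $\Upsilon(\xi_n)$ given $x_n=x'$ converges to the law of $\Upsilon(W)$, uniformly for $x'\in x+I_{b_n}$. As $\epsilon$ is arbitrary, the $\pi$-distance between the conditional law of $u_n$ and the law of $U_{a(x)}$ tends to zero on average over $x'$.

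On these cubes, $\lambda_n(x')/\lambda_n(x)\to1$ and $a(x')\to a(x)$ uniformly. By tightness and Proposition 1(i), the average of $\pi(Z_{n,x'},U_{a(x')})$ over $x+I_{b_n}$ therefore tends to zero. Integrate over $x$ in a compact subset of $\operatorname{int}\mathbb X$. Bounded convergence and Fubini's theorem give (ii). □

**Proof of Corollary 1.** Cover a compact interior neighbourhood of $\mathbb X_0$ by finitely many cubes $x+I_{r_0}$, and fix $\delta$. Let $\Omega_n$ be the event on which Lemma A.4 applies to all of them, so that $P(\Omega_n)\to1$. Put
$$\eta_n(x')=n^{2(s-|\alpha|)/\kappa}(D^\alpha\hat\theta-D^\alpha\theta^*)^2(x')\,1_{\Omega_n},$$
and let $\eta(x)$ be the integrand in the claimed limit. By Lemma A.1(i), $\eta_n(x')\le C\Lambda_n^{2s}$, with $\Lambda_n$ computed at the centre $x'$. Since $\kappa>2s$, Lemma A.2(ii) shows that these variables are uniformly integrable.

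Let $\bar\eta_n(x')$ be the average of $\eta_n$ over $x'+I_{Tn^{-1/\kappa}}$. Convolution with shrinking probability kernels changes $1_{\mathbb X_0}$ by $o(1)$ in $L^1$. Hence, with $x_n$ uniform on $x+I_{b_n}$,
$$E\Big|\int_{\mathbb X_0}(\eta_n-\eta)\Big|\le\int_{\mathbb X_0}E|\bar\eta_n(x_n)-\eta(x)|\,dx+o(1).$$
By (A.10) and uniform integrability, the integrand converges. Its limit is the $L^1$ distance between $\eta(x)$ and the average, over a cube of side proportional to $T$, of a stationary ergodic field with mean $\eta(x)$. This distance tends to zero as $T\to\infty$. Bounded convergence completes the proof. □

**Proof of Corollary 2.** Integration by parts gives
$$|\hat a-a(x)|\le Cb_n^{-s}\sup_{x+I_{b_n}}|\hat\theta-\theta^*|+o(1).$$
By Lemmas A.2 and A.4, the first term is at most $C\delta^s$ with probability tending to one, for every small $\delta$. So $\hat a\xrightarrow{P}a(x)$.

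By Proposition 1, the distribution function $F_a$ of $|U_a(0)|$ is continuous, and it depends continuously on $a$ in sup-norm by Pólya's theorem. Hence $F_{a(x)}(c_\varrho(\hat a))\xrightarrow{P}\varrho$. Since $\hat\lambda/\lambda_n(x)\xrightarrow{P}1$, part (i) of the relevant theorem gives the result. □
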